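\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator{\ulp}{ulp}
\DeclareMathOperator{\uls}{uls}
\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\RORS}{RORS}
\DeclareMathOperator{\TwoSum}{2Sum}
\newcommand{\F}{\mathbb{F}_p}
\newcommand{\uu}{\mathbf{u}}

\title{A short proof of the renormalization condition\\ for Bailey's addition of floating-point expansions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang recently showed that the outputs of the triangular 2Sum network known as Bailey's addition satisfy the Fast2Sum condition during renormalization, for ulp-nonoverlapping inputs of length $n\ge3$ in precision $p\ge8$ with $2^p>2^{n-1}(n+1)+6$. We give a short proof based on an invariant that is checked one 2Sum at a time. In the same model (radix 2, rounding to nearest, unbounded exponents, input zeros only at the end), the proof covers every length $n$ and every $p\ge6$, and it strengthens the inequality by a factor of $2^{p-5}$.
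\end{abstract}

\section{Introduction}
A floating-point expansion (FPE) stores a number as a list of floating-point terms whose sum is left unevaluated \cite{Priest,Shewchuk}. The quad-double format of Hida, Li and Bailey \cite{QD} is the case of four binary64 terms. A fast way to add two FPEs is to send their terms through a fixed network of 2Sum operations and then renormalize. Cancellation can leave the outputs of the network out of order, so it is not obvious that the usual renormalization, which starts with a single VecSum, applies to them. For the $n$-term version of Bailey's addition, Popescu \cite{Popescu} therefore used a costlier renormalization that accepts arbitrary inputs.

Yang \cite[Theorem 4.2]{Yang} found the relation that these outputs do satisfy: each is a multiple of the ulp of the rounded sum of the later ones. That theorem assumes ulp-nonoverlapping inputs of length $n\ge3$, precision $p\ge8$, and $2^p>2^{n-1}(n+1)+6$. Its proof, the only one we know of, counts paths in the network and estimates the resulting binomial sums. It then traces a large rounding error back to the inputs and distinguishes cases according to where the trace ends.

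We replace this argument by three short lemmas, valid for all $n$ when $p\ge6$. The main observation is that the rounding errors of one column of the network, followed by the smaller inputs of the later columns, hardly overlap. One induction shows this, and no paths have to be counted or traced.

The induction is adapted from the analysis of Shewchuk's \textsc{Grow-Expansion} \cite[Theorem 10]{Shewchuk}, of which \cite[Theorem 3.6]{Yang} is a variant. Sorting each pair of inputs by magnitude is taken from \cite[Lemma 4.6]{Yang}, and our Lemma~\ref{lem:large} is a weaker form of that lemma with a different proof. What we add is an invariant that passes from column to column and controls both sides of the desired inequality. The proof of Theorem~\ref{thm:main} uses no outside result except the exactness of 2Sum.

\section{Notation and Preliminaries}
Let $\F$ be the set of radix-2 floating-point numbers with precision $p\ge6$ and unbounded exponent, let $\RN$ be rounding to nearest, and let $\uu=2^{-p}$. The tie-breaking rule plays no role. For $a=m2^k$ with integers $m,k$ and $2^{p-1}\le|m|<2^p$, we put $\ulp(a)=2^k$, and $\uls(a)$ is the largest power of two of which $a$ is an integer multiple. Thus, for $a\ne0$,
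\begin{equation}\label{eq:units}
\ulp(a)\le\uls(a)\le|a|<2^p\ulp(a),\qquad \ulp(a)\le2\uu|a|.
\end{equation}
We set $\ulp(0)=0$ and $\uls(0)=+\infty$. Note that $\ulp(a)$ is nondecreasing in $|a|$.

For $a,b\in\F$, the 2Sum algorithm \cite{Knuth,Moller} returns $s=\RN(a+b)$ and the exact error $t=a+b-s\in\F$. We need three standard properties.

\begin{lemma}\label{lem:gate}
If $(s,t)=\TwoSum(a,b)$, then
\begin{enumerate}
\item[(a)] $|t|\le\min(|a|,|b|)$, and hence $|s-a|\le2|b|$ and $|s-b|\le2|a|$;
\item[(b)] $|t|\le\frac12\ulp(s)\le\uu|s|$;
\item[(c)] $\min(\uls(s),\uls(t))\ge\min(\uls(a),\uls(b))$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The number $s$ is at least as close to $a+b$ as $a$ and $b$ are.
(b) If $s=0$, then $t=0$. Otherwise both neighbors of $s$ in $\F$ lie within $\ulp(s)$ of $s$.
(c) Let $a$ and $b$ be multiples of a power of two $g$. If $|a+b|\le2^pg$, then $s=a+b$. Otherwise $|s|\ge2^pg$, so $\ulp(s)>g$. Either way $s$ is a multiple of $g$, and so is $t$.
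\end{proof}

Dekker's Fast2Sum \cite{Dekker} computes $s=\RN(a+b)$ and $\RN(b-\RN(s-a))$. If $\uls(a)\ge\ulp(b)$, then $s-a\in\F$, so Fast2Sum returns the same pair as 2Sum \cite{YangEtAl,JZ}. This fact is used only in Lemma~\ref{lem:vecsum}.

\begin{definition}[\cite{Popescu,FMP}]
An FPE is \emph{ulp-nonoverlapping} if $|b|\le\ulp(a)$ whenever $a$ is a nonzero term and $b$ is the next nonzero term. It is \emph{F-nonoverlapping} if $|b|\le\frac12\uls(a)$ for all such pairs.
\end{definition}

As in \cite{Yang}, the inputs of the addition are ulp-nonoverlapping FPEs $\{x_j\}_{j=0}^{n-1}$ and $\{y_j\}_{j=0}^{n-1}$ in which zeros occur only at the end. Equivalently,
\begin{equation}\label{eq:input}
|x_{j+1}|\le\ulp(x_j),\qquad |y_{j+1}|\le\ulp(y_j)\qquad(0\le j<n-1).
\end{equation}
Algorithm~\ref{algo:add} is the BaileyAdd diagram of \cite[Section 4]{Yang}, with the same names for its entries. We call $j$ the column index.

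\begin{algorithm}[H]
\caption{BaileyAdd$(x_0,\dots,x_{n-1},y_0,\dots,y_{n-1})$, before renormalization}\label{algo:add}
\begin{algorithmic}[1]
\FOR{$j\leftarrow0$ \TO $n-1$}
\STATE $(e_{j,j},f_{j,j})\leftarrow\TwoSum(x_j,y_j)$
\FOR{$i\leftarrow j-1$ \textbf{down to} $0$}
\STATE $(e_{i,j},f_{i,j})\leftarrow\TwoSum(e_{i+1,j},f_{i,j-1})$
\ENDFOR
\ENDFOR
\STATE $e_{0,n}\leftarrow$ floating-point sum of $f_{0,n-1},\dots,f_{n-1,n-1}$, added one at a time in any order
\RETURN $e_{0,0},e_{0,1},\dots,e_{0,n}$
\end{algorithmic}
\end{algorithm}

Renormalization begins with VecSum \cite{Priest,ORO}. On input $(a_0,\dots,a_n)$ it computes
\begin{equation}\label{eq:vecsum}
t_n=a_n,\qquad (t_k,h_{k+1})=\TwoSum(a_k,t_{k+1})\quad(k=n-1,\dots,0),\qquad h_0=t_0,
\end{equation}
and returns $(h_0,\dots,h_n)$, which has the same sum as the input. The partial sum $t_k$ is the reverse ordinary recursive sum, written $\RORS(a_k,\dots,a_n)$.

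\section{Review of the Renormalization Step}
The following criterion explains which inequality we are after.

\begin{lemma}\label{lem:vecsum}
Suppose that $\uls(a_j)\ge\ulp(t_k)$ in \eqref{eq:vecsum} for all $0\le j<k\le n$. Then Fast2Sum may replace every 2Sum in \eqref{eq:vecsum}, and $(h_0,\dots,h_n)$ is F-nonoverlapping.
\end{lemma}
\begin{proof}
The case $k=j+1$ is the Fast2Sum condition. Now fix $k<n$. The terms $h_0,\dots,h_k$ are obtained by 2Sum operations from $a_0,\dots,a_{k-1},t_k$, each of which has uls at least $\ulp(t_k)$. By Lemma~\ref{lem:gate}(c) and (b), $\uls(h_i)\ge\ulp(t_k)\ge2|h_{k+1}|$ for every $i\le k$.
\end{proof}

\begin{remark}
This is \cite[Lemma 3.5]{Yang}, except that only $k=j+1$ is assumed there. That assumption suffices for Fast2Sum, but not for comparing output terms separated by zeros. For instance, $(4\uu^2,-1,1+2\uu,\uu/2)$ satisfies it, and VecSum returns $(2\uu+4\uu^2,0,0,\uu/2)$, which is not F-nonoverlapping. We therefore treat all $k>j$ below.
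\end{remark}

\section{Review of Bailey's Addition Algorithm}

\begin{theorem}\label{thm:main}
Let $p\ge6$ and $n\ge1$, and let the inputs of Algorithm~\ref{algo:add} satisfy \eqref{eq:input}. Put $t_k=\RORS(e_{0,k},\dots,e_{0,n})$. Then, for all $0\le j<k\le n$,
\[
|t_k|\le16\uls(e_{0,j}),\qquad\text{and hence}\qquad \uls(e_{0,j})\ge2^{p-5}\ulp(t_k).
\]
In particular, $\uls(e_{0,j})\ge\ulp(\RORS(e_{0,j+1},\dots,e_{0,n}))$ for $0\le j<n$.
\end{theorem}

The last inequality is the conclusion of \cite[Theorem 4.2]{Yang}. To prove the theorem, we show that everything left over after column $j$ is at most a constant times $\uls(e_{0,j})$, and that the later operations enlarge it by at most a constant factor.

Write $\{x_j,y_j\}=\{z_j,w_j\}$ with $|z_j|\ge|w_j|$, and put $z_n=w_n=0$. Taking the maximum and the minimum of the two inequalities in \eqref{eq:input} gives
\begin{equation}\label{eq:zw}
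|z_{j+1}|\le\ulp(z_j)\le2\uu|z_j|,\qquad |w_{j+1}|\le\ulp(w_j)\le2\uu|w_j|.
\end{equation}
We regard the inputs as boundary entries of the network, by setting
\[
e_{j+1,j}=z_j\quad(0\le j<n),\qquad f_{i,j}=w_i\quad(-1\le j<i<n).
\]
Every 2Sum of Algorithm~\ref{algo:add}, including those in line 2, now has the form
\begin{equation}\label{eq:step}
(e_{i,j},f_{i,j})=\TwoSum(e_{i+1,j},f_{i,j-1})\qquad(0\le i\le j<n).
\end{equation}
Define the tail sums
\[
\sigma_{i,j}=\sum_{k=i}^{n-1}|f_{k,j}|\qquad(0\le i\le n,\ -1\le j<n).
\]
By Lemma~\ref{lem:gate}(a), step \eqref{eq:step} satisfies $|f_{i,j}|\le|f_{i,j-1}|$ and $|e_{i,j}-e_{i+1,j}|\le2|f_{i,j-1}|$. Summing along column $j$, and noting that $f_{k,j}=f_{k,j-1}$ for $k>j$, we obtain
\begin{equation}\label{eq:column}
\sigma_{i,j}\le\sigma_{i,j-1},\qquad |e_{i,j}-z_j|\le2\sigma_{i,j-1}\qquad(0\le j<n,\ 0\le i\le j+1).
\end{equation}

The first lemma is the invariant.

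\begin{lemma}\label{lem:invariant}
All entries $e_{i,j}$ and $f_{i,j}$ with $j<n$, boundary entries included, satisfy respectively
\[
\sigma_{i,j}\le2\uls(e_{i,j}),\qquad \sigma_{i+1,j}\le2\uls(f_{i,j}).
\]
\end{lemma}
\begin{proof}
For a boundary entry $z_k$ or $w_k$, the left-hand side is $\sum_{l>k}|w_l|$. By \eqref{eq:zw} this is at most $2\ulp(w_k)$, and $\ulp(w_k)\le\min(\uls(z_k),\uls(w_k))$.

Suppose that the two inputs of step \eqref{eq:step} satisfy the claim. Since $\sigma_{i+1,j}\le\sigma_{i+1,j-1}$, both have uls at least $\frac12\sigma_{i+1,j}$. By Lemma~\ref{lem:gate}(c), so do both outputs. This is the claim for $f_{i,j}$, and also for $e_{i,j}$ if $f_{i,j}=0$. If $f_{i,j}\ne0$, then the claim for $f_{i,j}$ and Lemma~\ref{lem:gate}(b) give
\[
\sigma_{i,j}=|f_{i,j}|+\sigma_{i+1,j}\le3|f_{i,j}|\le\tfrac32\ulp(e_{i,j})\le2\uls(e_{i,j}).
\]
The lemma follows by induction over the steps, in the order in which they are executed.
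\end{proof}

The tail sums leave out the larger inputs, which the next lemma bounds.

\begin{lemma}\label{lem:large}
For $0\le j<n$, we have $|z_{j+1}|\le4\uls(e_{0,j})$.
\end{lemma}
\begin{proof}
We may assume that $g=\uls(e_{0,j})$ is finite. Take the largest $i\le j+1$ with $\uls(e_{i,j})\le g$. By \eqref{eq:units}, $|e_{i,j}|<2^pg$. If $i=j+1$, this says that $|z_j|<2^pg$. Otherwise $\uls(e_{i+1,j})>g$, so Lemma~\ref{lem:gate}(c) forces $\uls(f_{i,j-1})\le g$. Then $|f_{i,j-1}|<2^pg$, and $\sigma_{i+1,j-1}\le2g$ by Lemma~\ref{lem:invariant}. Hence, by \eqref{eq:column},
\[
|z_j|\le|e_{i,j}|+2\sigma_{i,j-1}<2^pg+2(2^p+2)g\le2^{p+2}g.
\]
In both cases $|z_j|<2^{p+2}g$. As $g$ is a power of two, $|z_{j+1}|\le\ulp(z_j)\le4g$.
\end{proof}

Finally, we measure what enters column $j$ by
\[
M_j=|z_j|+2\sigma_{0,j-1}\qquad(0\le j\le n).
\]

\begin{lemma}\label{lem:decay}
We have $M_{j+1}\le\frac14M_j$ for $0\le j<n$, and $|t_j|\le2M_j$ for $0\le j\le n$.
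\end{lemma}
\begin{proof}
Let $j<n$. By \eqref{eq:column}, $|e_{i,j}|\le M_j$ for $i\le j$. It follows that $|f_{i,j}|\le2\uu M_j$ for every $i$: use Lemma~\ref{lem:gate}(b) if $i\le j$, and \eqref{eq:zw} if $i>j$. Lemma~\ref{lem:invariant}, applied to the nonzero $f_{i,j}$ with the smallest $i$ (if there is one), gives $\sigma_{0,j}\le3\cdot2\uu M_j$. Since $\uu\le\frac1{64}$,
\[
M_{j+1}=|z_{j+1}|+2\sigma_{0,j}\le2\uu M_j+12\uu M_j\le\tfrac14M_j.
\]
By Lemma~\ref{lem:gate}(a), adding a term moves a running sum by at most twice the magnitude of that term. Thus $|t_n|=|e_{0,n}|\le2\sigma_{0,n-1}=M_n$, and by downward induction
\[
|t_j|\le|e_{0,j}|+2|t_{j+1}|\le M_j+4M_{j+1}\le2M_j.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $j<k$. By Lemma~\ref{lem:decay}, and then by Lemmas~\ref{lem:large} and~\ref{lem:invariant},
\[
|t_k|\le2M_k\le2M_{j+1}=2|z_{j+1}|+4\sigma_{0,j}\le8\uls(e_{0,j})+8\uls(e_{0,j}).
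\]
The remaining assertions follow from $\ulp(t_k)\le2^{1-p}|t_k|$.
\end{proof}

Theorem~\ref{thm:main} and Lemma~\ref{lem:vecsum} together give the following.

\begin{corollary}
If $p\ge6$ and the inputs satisfy \eqref{eq:input}, then one VecSum, implemented with Fast2Sum, turns the output of Algorithm~\ref{algo:add} into an F-nonoverlapping FPE with the same sum.
\end{corollary}

\section{Some Remarks}

\subsection{The constant}
The constant $16$ has not been optimized, but it cannot be lowered below $2$. For $x=(1,2\uu,0,\dots,0)$ and $y=(-\uu,0,\dots,0)$, we get $e_{0,0}=1-\uu$ and $t_1=2\uu=2\uls(e_{0,0})$.

\subsection{The order of the additions}
The only property of $e_{0,n}$ that we used is $|e_{0,n}|\le2\sigma_{0,n-1}$. Any parenthesization of that sum gives $|e_{0,n}|\le(1+\uu)^{n-1}\sigma_{0,n-1}$. So any parenthesization is allowed when $n\le2^{p-1}$, which includes the whole range of \cite[Theorem 4.2]{Yang}.

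The order within a column, on the other hand, is used in the proof. Each column starts from $\RN(x_j+y_j)$, as in the recurrence analyzed in \cite[Section 4]{Yang}. In terms of \eqref{eq:vecsum}, this sum is the last argument of a VecSum, although the pseudocode in \cite[Algorithm 9]{Yang} lists it first. We make no claim about implementations that connect the 2Sum operations differently.

\section{Conclusion}
The renormalization condition for Bailey's network follows from one invariant: the uls of each entry is at least half of the corresponding tail sum. For ulp-nonoverlapping inputs and $p\ge6$, in the absence of underflow and overflow, this proves the condition for every length with $p-5$ bits to spare.

\end{document}
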